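\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Top-$k$ Selection\\with Hybrid Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rerankers and expert routers keep $k$ of $m$ candidate items. Gong, Sun, and Li train such modules by combining a supervised gradient with a policy gradient, and prove an $O(1/\sqrt T)$ stationarity bound, up to a bias floor, for both a sampled objective and the dense objective it replaces. Most of their proof is spent estimating the variance and bias of the update. In this work, we give a short proof of the full result, including these estimates. Every probability in the model is built from exponentials without subtraction, so its gradient is at most a fixed multiple of its value. The truncation bias then follows by differentiating one exact identity, with no softmax Jacobians and no case analysis. The argument applies at every logit margin and removes the factor $m$ from the bound on the score function.
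\end{abstract}

\section{Introduction} \label{sec:intro}

A sparse model scores $m$ items and evaluates only $k$ of them, where $1\le k<m$. For a sample $(x,y)$ in a finite training set $\mathcal D$, a \textit{selection module} computes logits $z_i=s_\theta(x)_i$, and a \textit{prediction module} computes outputs $h_i=h_{i,\phi}(x)$. Each nonempty set $A\subseteq[m]$ determines weights, a prediction, and a loss:
\begin{align}
p_i^A=\frac{e^{z_i}}{\sum_{j\in A}e^{z_j}},\qquad
f_A=\sum_{i\in A}p_i^A h_i,\qquad
\ell_A=\mathcal L(y,f_A). \label{eq:mixture}
\end{align}
We write $p_i,f,\ell$ when $A=[m]$. With $w=(\theta,\phi)\in\mathbb R^d$, the \textit{true objective} and the \textit{surrogate objective} are
\begin{align}
F(w)=\E[\ell],\qquad J(w)=\E[\ell_I], \label{eq:objectives}
\end{align}
where $(x,y)$ is uniform on $\mathcal D$ and $I$ is a random $k$-subset drawn by the selection module.

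\citet[Theorem 4.1]{gong} show that their hybrid-gradient method approaches stationarity for both objectives, up to a bias floor. Their proof, the only one we know of, uses nine lemmas. One is a descent lemma for biased stochastic gradient descent (SGD), for which a standard result can be substituted. The other eight concern the model, and general SGD theory does not supply them. The longest part bounds the \textit{truncation bias} $\|\nabla J-\nabla F\|$. There, renormalizing over $I$ introduces the denominator $1-\rho_I$, where $\rho_I=\sum_{i\notin I}p_i$ is the omitted mass. This leads to the restriction $\rho_I\le 1/2$ and to a case split on whether $I$ is the top-$k$ set.

We avoid the denominator by noting that the omitted items also form a mixture of the form~\eqref{eq:mixture}. Since $f=(1-\rho_I)f_I+\rho_If_{I^c}$,
\begin{align}
f-f_I=\rho_I\,(f_{I^c}-f_I). \label{eq:headtail}
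\end{align}
Moreover, $\rho_I$ is a ratio of sums of exponentials, so $\|\nabla\rho_I\|=O(\rho_I)$. The error and its derivative are therefore both $O(\rho_I)$, for every $I$. The same observation about exponentials bounds all the other derivatives we need.

\textbf{Contributions.} We prove the convergence theorem of \citet{gong}, with explicit variance and bias bounds, from three short lemmas and a standard descent step. The proof is self-contained and adds no assumptions. Table~\ref{tab:comparison} lists the calculations it replaces.

\begin{table}[h]
\small\centering
\caption{The model-specific steps of the two proofs.}
\label{tab:comparison}
\begin{tabular}{lp{0.42\linewidth}p{0.29\linewidth}}
\toprule
Estimate & \citet[Appendix B]{gong} & This paper\\
\midrule
Score and aggregation & Softmax Jacobians, and a quotient rule for each draw and each logit & One rule for $\|\nabla\log u\|$\\
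Policy variance & Expansion of a squared double sum & Triangle inequality\\
Truncation bias & Four lemmas, with $\theta$ and $\phi$ treated separately and a case split on $I$ & Derivative of Eq.~\eqref{eq:headtail} and a union bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work} \label{sec:related}

\textbf{Biased stochastic gradients.} The $O(1/\sqrt T)$ rate for smooth nonconvex SGD is classical \citep{ghadimi}. Our descent step is that of \citet[Lemmas 2 and 3]{ajalloeian}, which allows a bounded bias. We reproduce it for completeness, and the smaller numerical factors in our bounds are due to it. That work assumes bias and variance bounds, whereas our simplification lies in deriving them.

\textbf{Softmax truncation.} Eq.~\eqref{eq:headtail} is an instance of the law of total expectation. \citet[Section 5.2]{tzachristas} state it for top-$k$ attention as a head--tail identity, and they also bound the omitted mass by the logit gap. \citet{rastegar} uses margins to compare the risks of soft and hard top-1 routing. We apply the identity to a sampled set and differentiate it in the parameters.

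\textbf{Subset sampling and relative error.} The sampling rule is the Plackett--Luce model \citep{luce,plackett}, whose classical pairwise choice probability appears in Lemma~\ref{lem:bias}. The policy estimator is REINFORCE \citep{williams} with a leave-one-out baseline \citep[see][]{kool}. Our rule for logarithmic derivatives is the infinitesimal form of a familiar fact: subtraction-free arithmetic preserves small relative errors \citep[see][]{demmel}. The same reasoning about ratios of exponentials underlies the exponential mechanism \citep{mcsherry}.

\section{Objective and Hybrid Gradients} \label{sec:problem}

We recall the setting of \citet[Algorithm 1 and Appendix B.1]{gong}. Throughout, $\nabla$ denotes the gradient or Jacobian in the joint parameter $w$. Vectors carry the Euclidean norm and matrices the operator norm.

\subsection{Sampling the Subset}

The set $I$ consists of $k$ successive draws without replacement, with weights $e^{z_i/\tau}$ at a temperature $\tau>0$. For a fixed sample, its probability is
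\begin{align}
\pi(I)=\sum_{(i_1,\dots,i_k)}\ \prod_{r=1}^k
\frac{e^{z_{i_r}/\tau}}{\sum_{j\notin\{i_1,\dots,i_{r-1}\}}e^{z_j/\tau}}, \label{eq:pi}
\end{align}
where the outer sum runs over the orderings of $I$. Let $\psi_I=\nabla\log\pi(I)$ be the score function, and let $\E_I$ denote expectation over $I$ alone. Differentiating $\sum_I\pi(I)=1$ and $\sum_I\pi(I)\ell_I$ gives
\begin{align}
\E_I[\psi_I]=0,\qquad \nabla J=P+S,\quad\text{where}\quad
P=\E[\ell_I\psi_I],\quad S=\E[\nabla\ell_I]. \label{eq:grad}
\end{align}
Here $P$ is the \textit{policy gradient}, whose $\phi$-component is zero, and $S$ is the \textit{supervised gradient}.

\subsection{Minibatch Update}

Each step draws $B\ge2$ independent copies of $(x,y,I)$ at the current parameters. Denote their losses and scores by $\ell_b$ and $\psi_b$, and set
\begin{align*}
\widehat S=\frac1B\sum_{b=1}^B\nabla\ell_b,\qquad
\widehat P=\frac1B\sum_{b=1}^B\Bigl(\ell_b-\frac1{B-1}\sum_{a\ne b}\ell_a\Bigr)\psi_b.
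\end{align*}
Then $\E\widehat S=S$. Also $\E\widehat P=P$, because $\psi_b$ has mean zero and is independent of $\ell_a$ for $a\neq b$. Starting from a fixed $w_0$, the method with weight $\lambda\in[0,1]$ and step size $\eta$ is
\begin{align}
w_{t+1}=w_t-\eta g_t,\qquad g_t=\widehat S+\lambda\widehat P. \label{eq:update}
\end{align}

\section{Convergence Guarantees} \label{sec:theory}

This section states the four assumptions of \citet{gong} and the theorem. Appendix~\ref{sec:app} contains the whole proof.

\begin{assumption}[Compact domain] \label{ass:compact}
All iterates lie in a compact set $\Omega$. At each iterate and on each input, the $k$-th largest logit exceeds the $(k+1)$-th largest by at least $\gamma_{\min}>0$.
\end{assumption}

\begin{assumption}[Bounded input] \label{ass:input}
Every training input has norm at most $C_x$.
\end{assumption}

\begin{assumption}[Loss regularity] \label{ass:loss}
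For each $y$, the gradient $\mathcal L'$ of $\mathcal L(y,\cdot)$ has norm at most $\bar L$ and is $\bar\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Model smoothness] \label{ass:model}
The logits $z_i$ and outputs $h_i$ depend smoothly on the parameters and the input. We use only that they have locally Lipschitz derivatives in $w$.
\end{assumption}

Let $C_r$, $C_h$, $C_{h'}$ be the maxima of $\|\nabla z_i\|$, $\|h_i\|$, $\|\nabla h_i\|$ over all items, all training samples, and $w\in\Omega$. Let $\sigma_l^2=\max_{w\in\Omega}\operatorname{Var}_{x,y,I}(\ell_I)$. Let $\beta>0$ be a Lipschitz constant for $\nabla J$ and $\nabla F$ on the convex hull of $\Omega$, and let $J^*,F^*$ be lower bounds for $J,F$ on $\Omega$. All of these exist and are finite (Appendix~\ref{sec:app:setup}). Define
\begin{align*}
C_\pi=\frac{2kC_r}{\tau},\qquad C_f=C_{h'}+2C_rC_h,\qquad
c=2C_h(\bar LC_\pi+\bar\beta C_f)+\bar L(4C_rC_h+2C_f).
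\end{align*}
We call nonnegative constants $\sigma_S,\sigma_P,R_{\max},\epsilon$ \textit{admissible} if, at every iterate,
\begin{align*}
\E\|\widehat S-S\|^2\le\sigma_S^2,\qquad
\E\|\widehat P-P\|^2\le\sigma_P^2,\qquad
\|P\|\le R_{\max},\qquad
\|\nabla J-\nabla F\|\le\epsilon,
\end{align*}
where the expectations are over the current minibatch.

\begin{theorem}[Convergence] \label{thm:convergence}
Under Assumptions~\ref{ass:compact}--\ref{ass:model}, the following constants are admissible:
\begin{align}
\sigma_S=\frac{\bar LC_f}{\sqrt B},\quad
\sigma_P=\frac{2C_\pi\sigma_l}{\sqrt{B-1}},\quad
R_{\max}=C_\pi\sigma_l,\quad
\epsilon=c(m-k)\bigl(e^{-\gamma_{\min}}+e^{-\gamma_{\min}/\tau}\bigr). \label{eq:constants}
\end{align}
For any admissible constants, any $\lambda\in[0,1]$, and any $T\ge1$, the update~\eqref{eq:update} with $\eta=1/(\beta\sqrt T)$ satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla J(w_t)\|^2
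&\le\frac{2\beta(J(w_0)-J^*)+(\sigma_S+\lambda\sigma_P)^2}{\sqrt T}+(1-\lambda)^2R_{\max}^2, \label{eq:conv-J}\\
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w_t)\|^2
&\le\frac{2\beta(F(w_0)-F^*)+(\sigma_S+\lambda\sigma_P)^2}{\sqrt T}+\bigl(\epsilon+(1-\lambda)R_{\max}\bigr)^2. \label{eq:conv-F}
\end{align}
\end{theorem}

Since $(\sigma_S+\lambda\sigma_P)^2\le2\sigma_S^2+2\lambda^2\sigma_P^2$, this implies Theorem 4.1 of \citet{gong}, which takes $T\ge4$ and has a factor $3$ on each bias floor. Eq.~\eqref{eq:constants} also recovers the estimates in their appendix. The variance formulas are the same, with $C_\pi=2kC_r/\tau$ in place of their $mk^2C_r/\tau$. In $R_{\max}$, the standard deviation of the loss replaces its largest magnitude. The bound $\epsilon$ has the same form as theirs, with an explicit prefactor.

\section{Conclusion and Limitations} \label{sec:conclusion}

The variance and bias estimates for hybrid-gradient selection reduce to a rule for logarithmic derivatives, the triangle inequality, and the head--tail identity. Like the original analysis, ours treats one selection layer and assumes that the iterates stay bounded. The stated $\epsilon$ is small only when the margin is large. The margin is used for nothing else, and without it $\epsilon=c$ is admissible.

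\appendix
\section{Convergence Analysis} \label{sec:app}

We check that the constants are finite, prove Eq.~\eqref{eq:constants} in three lemmas, and then treat both objectives with one descent step.

\subsection{Problem Setup} \label{sec:app:setup}

Functions with locally Lipschitz derivatives are closed under sums, products, composition, and division by a positive function. All expectations here are finite sums, so $J$ and $F$ belong to this class. Their gradients are therefore Lipschitz on the convex hull of $\Omega$, which is compact. This gives $\beta$. Continuity on $\Omega$ gives finite $C_r,C_h,C_{h'},\sigma_l,J^*,F^*$. In the lemmas, we fix an iterate $w\in\Omega$.

\subsection{Lemmas}

\begin{lemma}[Derivative bounds] \label{lem:derivatives}
For every sample, every $k$-subset $I$, and every nonempty $A\subseteq[m]$,
$$\|\psi_I\|\le C_\pi,\qquad \|\nabla\log\rho_I\|\le2C_r,\qquad \|f_A\|\le C_h,\qquad \|\nabla f_A\|\le C_f.$$
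\end{lemma}

\begin{proof}
For a positive function $u$, let $\kappa(u)=\|\nabla\log u\|=\|\nabla u\|/u$. The triangle inequality gives
$$\kappa(u+v)\le\max\{\kappa(u),\kappa(v)\},\qquad \kappa(uv^{\pm1})\le\kappa(u)+\kappa(v).$$
We have $\kappa(e^{z_i})\le C_r$. Both $p_i^A$ and $\rho_I$ are ratios of sums of such terms, so they have $\kappa\le2C_r$. Likewise, each fraction in Eq.~\eqref{eq:pi} has $\kappa\le2C_r/\tau$. Hence $\pi(I)$, a sum of products of $k$ fractions, has $\kappa\le C_\pi$. Finally,
$$f_A=\sum_{i\in A}p_i^Ah_i\qquad\text{and}\qquad
\nabla f_A=\sum_{i\in A}p_i^A\bigl(\nabla h_i+h_i(\nabla\log p_i^A)^\top\bigr)$$
are convex combinations of terms with norm at most $C_h$ and $C_f$, respectively.
\end{proof}

\begin{lemma}[Gradient moments] \label{lem:moments}
Write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. Then
$$\|\widehat S-S\|_{L^2}\le\frac{\bar LC_f}{\sqrt B},\qquad
\|P\|\le C_\pi\sigma_l,\qquad
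\|\widehat P-P\|_{L^2}\le\frac{2C_\pi\sigma_l}{\sqrt{B-1}}.$$
\end{lemma}

\begin{proof}
An average of $n$ independent copies of $Z$ lies within $L^2$-distance $\|Z\|_{L^2}/\sqrt n$ of its mean. Since $\|\nabla\ell_I\|\le\bar LC_f$ by the chain rule, the first bound follows.

Center the losses as $X_b=\ell_b-J(w)$. Then $\E[X_b\psi_b]=P$ by Eq.~\eqref{eq:grad}, and $\|X_b\psi_b\|_{L^2}\le C_\pi\sigma_l$. This gives the second bound. With $\bar X_{-b}=\frac1{B-1}\sum_{a\ne b}X_a$, we have
$$\widehat P-P=\Bigl(\frac1B\sum_{b}X_b\psi_b-P\Bigr)-\frac1B\sum_b\bar X_{-b}\,\psi_b.$$
The bracket has $L^2$ norm at most $C_\pi\sigma_l/\sqrt B$. Each $\bar X_{-b}\psi_b$ has $L^2$ norm at most $C_\pi\|\bar X_{-b}\|_{L^2}\le C_\pi\sigma_l/\sqrt{B-1}$. The triangle inequality gives the third bound.
\end{proof}

\begin{lemma}[Truncation bias] \label{lem:bias}
$\|\nabla J-\nabla F\|\le c\,\E[\rho_I]\le c(m-k)\bigl(e^{-\gamma_{\min}}+e^{-\gamma_{\min}/\tau}\bigr)$.
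\end{lemma}

\begin{proof}
Differentiating $f-f_I=\rho_I(f_{I^c}-f_I)$ gives
$$\nabla f-\nabla f_I=\rho_I\bigl((f_{I^c}-f_I)(\nabla\log\rho_I)^\top+\nabla f_{I^c}-\nabla f_I\bigr).$$
By Lemma~\ref{lem:derivatives}, $\|f-f_I\|\le2C_h\rho_I$ and $\|\nabla f-\nabla f_I\|\le(4C_rC_h+2C_f)\rho_I$. The dense loss $\ell$ does not depend on $I$, so $\E[\ell\psi_I]=0$. Eq.~\eqref{eq:grad} and the chain rule now give
$$\nabla J-\nabla F=\E\Bigl[(\ell_I-\ell)\psi_I
+(\nabla f_I)^\top\bigl(\mathcal L'(f_I)-\mathcal L'(f)\bigr)
+(\nabla f_I-\nabla f)^\top\mathcal L'(f)\Bigr].$$
By Assumption~\ref{ass:loss}, the integrand has norm at most
$$(\bar LC_\pi+\bar\beta C_f)\|f-f_I\|+\bar L\|\nabla f-\nabla f_I\|\le c\rho_I,$$
which proves the first inequality.

For the second, fix a sample and let $H$ index its $k$ largest logits. Continue the draws until all $m$ items are ordered. For $i\in H$ and $j\notin H$, conditioning on the sequence drawn before the first of $i,j$ shows that
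$$\Pr(j\text{ precedes }i)=\frac{e^{z_j/\tau}}{e^{z_i/\tau}+e^{z_j/\tau}}\le e^{-\gamma_{\min}/\tau}.$$
Also $p_j\le e^{z_j-z_i}\le e^{-\gamma_{\min}}$. Since $|I|=|H|$, an item $i\in H$ can be missing from $I$ only if one of the $m-k$ items outside $H$ precedes it. A union bound yields
\[
\E_I[\rho_I]\le\sum_{j\notin H}p_j+\sum_{i\in H}p_i\Pr(i\notin I)
\le(m-k)\bigl(e^{-\gamma_{\min}}+e^{-\gamma_{\min}/\tau}\bigr).\qedhere
\]
\end{proof}

\subsection{Convergence to the Surrogate and True Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Lemmas~\ref{lem:moments} and~\ref{lem:bias} show that the constants~\eqref{eq:constants} are admissible. Now take any admissible constants, and let $\bar g_t=\E[g_t\mid w_t]=\nabla J(w_t)-(1-\lambda)P(w_t)$. By the triangle inequality in $L^2$, the conditional variance of $g_t$ is at most $\sigma^2$, where $\sigma=\sigma_S+\lambda\sigma_P$. Moreover, $\|\bar g_t-\nabla\Phi(w_t)\|\le\zeta$ for each of the pairs
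$$(\Phi,\zeta)=\bigl(J,\ (1-\lambda)R_{\max}\bigr),\qquad
(\Phi,\zeta)=\bigl(F,\ \epsilon+(1-\lambda)R_{\max}\bigr).$$
We finish as in \citet{ajalloeian}. Use smoothness on the segment from $w_t$ to $w_{t+1}$, then $\beta\eta\le1$, and complete the square:
\begin{align*}
\E[\Phi(w_{t+1})\mid w_t]-\Phi(w_t)
&\le-\eta\langle\nabla\Phi(w_t),\bar g_t\rangle+\frac{\beta\eta^2}2\bigl(\|\bar g_t\|^2+\sigma^2\bigr)\\
&\le-\frac\eta2\|\nabla\Phi(w_t)\|^2+\frac\eta2\|\bar g_t-\nabla\Phi(w_t)\|^2+\frac{\beta\eta^2}2\sigma^2.
\end{align*}
Take expectations and sum over $t<T$. Since $\Phi(w_T)\ge\Phi^*$,
$$\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(w_t)\|^2\le\frac{2(\Phi(w_0)-\Phi^*)}{\eta T}+\beta\eta\sigma^2+\zeta^2.$$
At $\eta=1/(\beta\sqrt T)$, the two pairs give Eqs.~\eqref{eq:conv-J} and~\eqref{eq:conv-F}.
\end{proof}

We close with two remarks that are not needed for the proof.

\paragraph{Other aggregation rules.} We used the aggregation~\eqref{eq:mixture}, as does the analysis of \citet{gong}. Suppose $f_I$ is instead any function with a locally Lipschitz derivative in $w$, such as the aggregation in their retrieval experiments. Appendix~\ref{sec:app:setup} still applies. The four quantities in the definition of admissibility are continuous on $\Omega$, so finite admissible constants exist, and the descent step gives Eqs.~\eqref{eq:conv-J} and~\eqref{eq:conv-F} unchanged. Only the explicit values~\eqref{eq:constants} use the form of $f_I$.

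\paragraph{The original truncation estimate.} Lemma~\ref{lem:bias} also repairs two steps in the derivation of $\epsilon$ by \citet{gong}. That derivation takes $\gamma_{\min}$ large enough that $(m-k)e^{-\gamma_{\min}}<1/2$, which Assumption~\ref{ass:compact} does not guarantee. It also uses $\Pr(I\ne H)\le(m-k)e^{-\gamma_{\min}/\tau}$, which can fail: for $m=3$, $k=2$, and sampling weights $(4,4,1)$, the two sides are $13/45$ and $1/4$. The form of their bound on $\epsilon$ is nevertheless correct, because $\E_I[\rho_I]$ depends only on the probability of missing each individual item.

\end{document}
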